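\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\epsilon}
\newcommand{\dv}{d_\mathsf{v}}
\newcommand{\dc}{d_\mathsf{c}}
\newcommand{\Is}{I_\mathsf{s}}
\newcommand{\Iin}{I_\mathsf{in}}
\newcommand{\FER}{P_\mathsf{f}}
\newcommand{\VBP}{V_\mathsf{BP}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Fb}{\bar{\mathsf{F}}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Finite-Length Limits of Monotone Erasure Decoding\\
With a Limited Number of Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the frame error rate (FER) attainable on the binary erasure channel
with a limited number of decoding operations. The bounds apply to every binary
code, linear or not, and to decoders that are monotone Boolean circuits of any
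depth. At a fixed positive rate and erasure probability, a monotone decoder
that never asserts a wrong bit needs $\Omega(k\log\log k)$ gates to recover $k$
bits with probability $1/2$. For any fixed $\gamma>0$, this remains true if one
of $2^{k^{1-\gamma}}$ such circuits is chosen after the channel output is seen.
At a fixed positive rate, correcting every pattern of a constant fraction of
erasures among $n$ bits takes $\Omega(n\log n)$ gates, even if
$(1-\gamma)\log_2 n$ negations are allowed. Both orders are tight. For sliding
window decoding of the semi-structured spatially-coupled ensemble with variable
degree at least three, we find the smallest usable window up to an additive
constant. It grows as $\log\log N$ in the component code length $N$, with an
explicit coefficient. Sufficiency of this window assumes a decoding wave faster
than the window, enough initial iterations, and at most $\sqrt N$ positions.
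\end{abstract}

\begin{IEEEkeywords}
Decoding complexity, erasure channel, monotone circuits, spatially coupled LDPC
codes, window decoding.
\end{IEEEkeywords}

\section{Introduction}

Spatially-coupled low-density parity-check (SC-LDPC) codes~\cite{JZ99} approach
the capacity of the binary erasure channel (BEC) under belief propagation
(BP)~\cite{KRU11}, because decoding starts at a terminated end of the chain and
travels along it. A sliding window decoder~\cite{ISUW13} follows this wave with
a window of $W$ positions. If the window advances after every $\Is$ iterations,
a bit in the interior of the chain takes part in $W\Is$ iterations. The work
per bit is then independent of the chain length $L$ and of the number $N$ of
bits per position.

Olmos and Urbanke~\cite{OU15} gave a scaling law for the frame error rate (FER)
of these codes with unlimited iterations. Sokolovskii, Graell i Amat, and
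Br\"annstr\"om~\cite{SGB22} brought the iteration budget into the analysis.
They describe the wave by a diffusion that has to stay ahead of the left edge
of the window, and their predictions agree closely with simulations for
$N=1000$ and $N=2000$. None of the fluctuations in that model grows with $N$.
One might therefore hope to drive the FER to zero at a constant cost per bit,
by increasing $N$ and perhaps by improving the code, the schedule, or the
update rules. We ask how far such improvements can go.

The lower bounds we are aware of do not answer this question. Sahai and
Grover~\cite{SG08} bound the number of parallel iterations through the size of
a decoding neighborhood, and they charge every node for every iteration. The
$\log\log$ bounds on the rounds of parallel peeling~\cite{JMT14} and on the AND
depth of decoding circuits~\cite{Poly26} also concern depth. A window decoder
escapes such arguments, since its depth grows with $L$ while its work per bit
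does not. The energy bounds of Blake and Kschischang~\cite{BK14} rely on a
planar layout. For window decoding itself, Iyengar \emph{et
al.}~\cite{ISUW13} showed by density evolution with unlimited iterations that
the residual erasure probability is positive and decays doubly exponentially in
$W$. That analysis concerns one ensemble and one decoder.

In the other direction, Elias's iterated product codes~\cite{Elias54}, LDPC
codes~\cite{LTZC05}, and pruned polar codes~\cite{WD19} attain a vanishing FER
with $O(\log\log n)$ operations per bit at length $n$. Peeling~\cite{LMSS01}
needs only a constant number, but it selects each operation by inspecting the
erasure pattern. A lower bound must therefore limit how much the decoder may
adapt.

In this paper, we show that the order $\log\log n$ cannot be improved by any
code or any update rules within a broad model. The decoder may be any monotone
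Boolean circuit that never asserts a wrong bit. We assume neither linearity nor
a Tanner graph, and the depth is unrestricted. We also determine, up to a
constant factor, how the cost falls when the decoder is given a limited number
of data-dependent control bits. The same method gives a tight $\Omega(n\log n)$
bound for a constant fraction of worst-case erasures at positive rate, and it
tolerates a limited number of negations. Classical $n\log n$ bounds for
monotone circuits~\cite{PV76} concern prescribed functions such as merging,
whereas here the designer chooses the code. All these results follow from one
counting theorem: a monotone circuit with $G$ gates has only $2^{O(G/\log d)}$
output vectors that can withstand the loss of any $d-1$ inputs. Finally, we
return to the ensemble and decoder of~\cite{SGB22}. Under the conditions of
Theorem~\ref{th:window}, we locate the window size at which the limiting FER
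changes from one to zero, up to an additive constant.

\section{Preliminaries}
\label{sec:prelim}

Transmission takes place over the BEC with erasure probability $\e\in(0,1)$.
We write $\log$ for $\log_2$.

Our running example is the semi-structured $(\dv,\dc,L,N)$
ensemble~\cite{OU15,SGB22} with $3\le\dv<\dc$. Put $w=\dv-1$. Every integer
position holds $N$ variable nodes (VNs) and $\dv N/\dc$ check nodes (CNs) with
$\dc$ sockets each. For each $j\in\{0,\dots,w\}$, a VN at position $i$ has one
edge of \emph{type} $j$, which leads to position $i+j$. The edges that arrive
at a position are matched to its sockets uniformly at random, independently for
different positions. The VNs at positions $0,\dots,L-1$ are transmitted. All
others are \emph{dummy} VNs, fixed to zero and always known.

The window initially covers positions $0,\dots,W-1$. It moves one position to
the right after $\Iin$ iterations, and again after every $\Is$ further
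iterations. In each iteration, a VN in the window is recovered if all other
neighbors of one of its CNs were already known. On the BEC this is the action
of BP. Our proofs are unaffected by whether unerased bits to the right of the
window count as known. Set $\ell_i=\Iin+i\Is$ for every integer $i$, and define
the \emph{age} of position $i$ at iteration $\ell$ as
\begin{equation}
  a(i,\ell)=\ell-\ell_{i-W}\,.
  \label{eq:age}
\end{equation}
A position $i\ge W$ enters the window at age $1$. Every position $i\ge0$ is
last updated at iteration $\ell_i$, when its age is $K=W\Is$.

\subsection{Density Evolution}

Let $q_c$ be the erasure probability of a message sent by a CN at position $c$.
Away from the boundaries, one iteration maps the profile $q$ to
\begin{equation}
  \F(q)_c=1-\Bigl(1-\frac{\e}{\dv}\sum_{j=0}^{w}
  \prod_{j'\ne j}q_{c-j+j'}\Bigr)^{\dc-1},
  \label{eq:de}
\end{equation}
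where $j'$ also ranges over $\{0,\dots,w\}$. Let $\Fb(q)=\min\{q,\F(q)\}$
componentwise. The map $\Fb$ is order preserving, has range $w$, and is
$\dv\dc$-Lipschitz in the supremum norm.

Let $q^{\mathsf{step}}$ equal $0$ for $c<0$ and $1$ for $c\ge0$. On $c\ge0$, the
profiles $\Fb^\ell(q^{\mathsf{step}})$ are the density evolution of full BP on
the semi-infinite chain. Indeed, the zeros cancel the terms of the dummy VNs,
and the minimum has no effect there because erasure probabilities decrease with
$\ell$. We define the speed of the wave as
\begin{equation}
  \VBP=\sup\Bigl\{v>0:\lim_{\ell\to\infty}\max_{c\le v\ell}
  \Fb^\ell(q^{\mathsf{step}})_c=0\Bigr\},
  \label{eq:speed}
\end{equation}
with $\sup\emptyset=0$.

\subsection{Decoders as Circuits}

A \emph{code} is any injective map from $\{0,1\}^k$ to $\{0,1\}^n$. Its rate is
$R=k/n$, and the message is uniformly distributed. A \emph{decoder} is a
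Boolean circuit with $2n$ inputs and $2k$ outputs. Input $(i,b)$ is $1$ if
symbol $i$ is received as $b$, so erasing a symbol switches off one input.
Output $(i,b)$ asserts that message bit $i$ equals $b$. Decoding succeeds if
exactly the $k$ true assertions are made, and $\FER$ is the probability that it
does not.

The \emph{size} of a circuit is its number of two-input AND and OR gates.
Constants and fan-out are free. A circuit is \emph{monotone} if it has no NOT
gates. A decoder is \emph{sound} if it makes no false assertion for any message
and erasure pattern.

BP with a fixed schedule is a sound monotone decoder on any graph. Each message
occupies two wires. Combining two messages takes two gates at a VN and six at a
CN, so a node update costs a number of gates linear in the degree. More
generally, suppose that messages list the excluded values in a bounded
alphabet. An inference rule of bounded arity is then a monotone function of
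boundedly many bits and costs $O(1)$ gates. This covers fixed-schedule erasure
decoding with trellises and component codes of bounded size, as well as
successive cancellation without guessing. Any Boolean circuit evaluated in
three-valued logic, as in the study of hazard-free
circuits~\cite{Haz19}, also becomes monotone at twice its size, since a
negation merely swaps two wires.

An \emph{$H$-adaptive decoder} of size $G$ consists of at most $2^H$ sound
monotone decoders of size at most $G$ and an arbitrary rule that selects one of
them from the channel output. The selection is free of charge.

We will use the estimate
\begin{equation}
  \sum_{0\le i\le s}\binom{m}{i}\le 2^{2\sqrt{sm}},\qquad s\ge0\,.
  \label{eq:binom}
\end{equation}
It is trivial for $s\ge m/4$. Otherwise it follows from the entropy bound and
the fact that the binary entropy of $p$ is at most $2\sqrt p$.

\section{The Number of Stable Outputs\\ of a Monotone Circuit}
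\label{sec:count}

Fix a monotone circuit, with any number of inputs and outputs, and an integer
$d$. A \emph{blocking set} of an input vector $x$ is a set of fewer than $d$
inputs, all equal to $1$ in $x$, whose switching off changes the output vector.
By monotonicity, switching off further inputs cannot undo the change. We call
$x$ \emph{$d$-stable} if it has no blocking set.

\begin{theorem}
\label{th:count}
Let $\Lambda\ge1$ be an integer and $d=4^\Lambda$. A monotone circuit of size at
most $G$ produces at most $2^{600G/\Lambda}$ distinct output vectors on its
$d$-stable inputs.
\end{theorem}

The idea is that a gate can at most double the number of erasures that a signal
withstands, so the information in a stable output must cross many dyadic scales
of reliability. Charging gates to scales in this way is in the spirit of
Alekseev's bound for selection networks~\cite{Alek69}. At some scale, only
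$O(G/\Lambda)$ gates make the crossing, and they determine the output. The
difficulty is that these gates depend on $x$. Listing them naively costs about
$\log\Lambda$ bits each, which would spoil the order of the bound. We show that
they lie close together in the circuit and can be listed with a constant number
of bits per gate of a set of size $O(G/\Lambda)$.

\subsection{Levels and Critical Gates}

Whenever a gate feeds several gate arguments, route its value through a binary
tree of copy gates. This adds at most $2G$ gates. The AND, OR, and copy gates
then form a graph $\Gamma$ with $D\le3G$ vertices and maximum degree at most
three. Inputs and constants are not vertices of $\Gamma$, and we ignore the
direction of its edges.

Fix a $d$-stable $x$. The \emph{level} $h_g$ of a gate, input, or constant $g$ is
the least number of inputs that must be switched off to make $g$ zero, or
$\infty$ if this is impossible. Inputs have level $0$ or $1$, and constants have
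level $0$ or $\infty$. A copy gate has the level of its argument, and
\begin{equation*}
  h_{f\wedge g}=\min\{h_f,h_g\}\,,\qquad
  h_{f\vee g}\ge\max\{h_f,h_g\}\,.
\end{equation*}

For $\theta\in\{2^{\Lambda+1},2^{\Lambda+2},\dots,2^{2\Lambda}\}$, give gate $g$
the weight $\omega(g)=h_g/\theta$ if $h_g<\theta$, and weight zero otherwise.
The weights of one gate sum to at most $2$ over these $\Lambda$ values of
$\theta$. We can therefore fix $\theta$ such that
\begin{equation}
  \sum_{g\in\Gamma}\omega(g)\le 2D/\Lambda\,.
  \label{eq:weight}
\end{equation}

An OR gate is \emph{critical} if its level is at least $\theta$ while both of
its arguments have level below $\theta$. Let $E$ be the set of critical gates.
Evaluate the circuit on the all-zero input, forcing the gates in $E$ to $1$. By
induction in topological order, $g$ takes the value $1$ exactly when
$h_g\ge\theta$. Since $x$ is $d$-stable and $\theta\le d$, every output equal to
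$1$ on $x$ has level at least $\theta$, and every other output has level $0$.
Hence \emph{$E$ alone determines the output vector on $x$}. It remains to count
the possible sets $E$.

\subsection{A Cut Inequality}

\begin{lemma}
\label{lem:cut}
Let $A$ be a set of at most $\theta/4$ gates that contains a critical gate. The
gates outside $A$ that are adjacent to $A$ have total weight at least $1/2$.
\end{lemma}

\begin{IEEEproof}
Let $Y$ be the set of gates, inputs, and constants outside $A$ that feed $A$ and
have level below $\theta$. By switching off at most $\sum_{y\in Y}h_y$ inputs, we
can make all of $Y$ zero simultaneously.

Every gate in $A$ of level below $\theta$ then becomes zero, by induction in
topological order. Indeed, such an AND gate has an argument of level below
$\theta$, and all arguments of such an OR or copy gate have level below
$\theta$. These arguments lie in $A\cup Y$. In particular, both arguments of the
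critical gate become zero, so $\sum_{y\in Y}h_y\ge\theta$.

The constants in $Y$ contribute nothing to this sum, and the inputs contribute
at most $2|A|\le\theta/2$. The gates in $Y$ contribute the remainder.
\end{IEEEproof}

Since $\theta\ge4$, the lemma applies to each critical gate by itself. A gate
has at most three neighbors, so \eqref{eq:weight} gives
\begin{equation}
  |E|\le 12D/\Lambda\,.
  \label{eq:E}
\end{equation}

\subsection{Connecting the Critical Gates}

We now grow balls around the critical gates and join them when they meet. This
is the moat-growing technique for Steiner forests~\cite{GW95}, with the weights
$\omega$ paying for the growth.

Let $B_r$ be the set of gates within distance $r$ of $E$ in $\Gamma$, and let
$\kappa_r$ be the number of components that it induces. Each component contains
a critical gate, so $\kappa_r$ is nonincreasing. At most $4D/\theta$ components
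have more than $\theta/4$ gates. Lemma~\ref{lem:cut} applies to the others. Their
outside neighbors lie in $B_{r+1}\setminus B_r$, and each such neighbor touches
at most three components. Thus
\begin{equation*}
  \kappa_r\le 6\sum_{g\in B_{r+1}\setminus B_r}\omega(g)+\frac{4D}{\theta}\,.
\end{equation*}
The sets $B_{r+1}\setminus B_r$ are disjoint. Using \eqref{eq:weight},
$\theta\ge2^{\Lambda+1}$, and $2\Lambda^2\le3\cdot2^\Lambda$, we obtain
\begin{equation}
  \sum_{r=0}^{\Lambda-1}\kappa_r\le\frac{15D}{\Lambda}\,,\qquad
  \kappa_{\Lambda-1}\le\frac{15D}{\Lambda^2}\,.
  \label{eq:kappa}
\end{equation}

Next we build sets $U_r$ with $E\subseteq U_r\subseteq B_r$ whose intersection
with every component of $B_r$ is connected. Start with $U_0=E$. For $r\ge1$,
assign to each gate of $B_r$ a nearest critical gate. An edge within $B_r$
extends to a walk within $B_r$ between the critical gates assigned to its ends,
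with at most $2r$ interior vertices. These walks link all critical gates in a
component of $B_r$. Hence $\kappa_{r-1}-\kappa_r$ of them suffice to link the
components of $U_{r-1}$ that lie in a common component of $B_r$. Adding them to
$U_{r-1}$ gives $U_r$.

The set $U=U_{\Lambda-1}$ has $\kappa_{\Lambda-1}$ components. By summation by
parts, \eqref{eq:E}, and \eqref{eq:kappa},
\begin{align}
  |U|&\le|E|+\sum_{r=1}^{\Lambda-1}2r(\kappa_{r-1}-\kappa_r)\nonumber\\
     &\le|E|+2\sum_{r=0}^{\Lambda-1}\kappa_r\le\frac{42D}{\Lambda}\,.
  \label{eq:U}
\end{align}

\subsection{Counting the Sets of Critical Gates}

To describe $E$, first name one root in each component of $U$. By
\eqref{eq:binom} and \eqref{eq:kappa}, there are at most
$2^{2\sqrt{15}D/\Lambda}\le2^{8D/\Lambda}$ possible sets of roots. Then traverse
$U$ from the roots by breadth-first search in a fixed order. At each gate, use
three bits to record which neighbors lie in $U$ and one bit to record whether
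the gate lies in $E$. By \eqref{eq:U}, this record can be padded to the fixed
length $\lfloor168D/\Lambda\rfloor$.

The roots and the record determine $E$ without knowledge of $x$ or $\theta$.
There are therefore at most $2^{176D/\Lambda}\le2^{600G/\Lambda}$ possible sets
$E$, which proves Theorem~\ref{th:count}.\hfill\IEEEQED

\section{Finite-Length Bounds:\\ Fixed and Adaptive Monotone Decoders}
\label{sec:monotone}

To show that the FER is close to one, we need many independent ways for the
decoder to fail. For a code of rate $R=k/n$ and a gate budget $G$, set
\begin{equation}
  \Lambda=\lfloor2400G/k\rfloor+1\,,\qquad d=4^\Lambda\,.
  \label{eq:d}
\end{equation}
A lower bound on $d$ translates into a bound on the size through
\begin{equation}
  G\ge\frac{k}{4800}\,(\log d-2)\,.
  \label{eq:Gd}
\end{equation}

\subsection{Disjoint Blocking Sets}

\begin{lemma}
\label{lem:disjoint}
Consider a monotone circuit with $2n$ inputs and size at most $G$, and let $d$
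be given by \eqref{eq:d}. There is a set of at most $2^{k/2}$ \emph{exceptional}
output vectors such that every input vector with a nonexceptional output has
more than $Rk/(128d)$ pairwise disjoint blocking sets.
\end{lemma}

\begin{IEEEproof}
Suppose that a maximal family of disjoint blocking sets of $x$ has at most
$Rk/(128d)$ members. Its union $Z$ has size at most $Rk/128$ and meets every
blocking set. Hence $x$ is $d$-stable for the circuit in which the inputs in $Z$
are replaced by the constant $1$. By \eqref{eq:binom} with $m=2n$, there are at
most $2^{k/4}$ choices of $Z$. For each of them, Theorem~\ref{th:count} leaves at
most $2^{k/4}$ output vectors. We declare these exceptional.
\end{IEEEproof}

\subsection{The Lower Bound}

\begin{theorem}
\label{th:fer}
Let $d$ be given by \eqref{eq:d}. For every code, every $H$-adaptive decoder of
size $G$ satisfies
\begin{equation}
  1-\FER\le2^H\left[2^{-k/2}
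  +\exp\left(-\frac{Rk}{128d}\,\e^d\right)\right].
  \label{eq:fer}
\end{equation}
A single sound monotone decoder of size $G$ also satisfies
$\FER\ge(1-2^{-k/2})\e^d$.
\end{theorem}

\begin{IEEEproof}
Consider one sound monotone decoder and a message whose correct output vector
is not exceptional. These messages make up a fraction of at least
$1-2^{-k/2}$. If decoding fails on the unerased codeword, soundness implies
that a true assertion is missing, and it is then missing for every erasure
pattern. Otherwise Lemma~\ref{lem:disjoint} gives more than $Rk/(128d)$ disjoint
sets of code positions, and hence at least one, such that erasing any of them
causes failure. They are erased independently, each with probability at least
$\e^d$. This proves both claims for one decoder. A union bound over the $2^H$
decoders gives \eqref{eq:fer}.
\end{IEEEproof}

Suppose that $\FER\le1/2$, $k\ge8$, and $H\le k/4$. Then the exponential in
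\eqref{eq:fer} is at least $2^{-H-2}$. Since $d\le2^d$, this gives
\begin{equation}
  d\,\log\frac2\e\ \ge\ \log\frac{Rk}{128(H+2)}\,.
  \label{eq:dH}
\end{equation}
For fixed $R$ and $\e$, it follows from \eqref{eq:Gd} that
\begin{equation}
  G=\Omega\Bigl(k\log\log\frac{k}{H+2}\Bigr)
  \quad\text{as }\frac{k}{H+2}\to\infty\,.
  \label{eq:tradeoff}
\end{equation}
In particular, $G=\Omega(k\log\log k)$ if $H\le k^{1-\gamma}$ for a fixed
$\gamma>0$. The last claim of Theorem~\ref{th:fer} shows that a single sound
monotone decoder needs $\Omega(k\log k)$ gates to make the FER exponentially
small in $k$.

\subsection{Tightness}

The order in \eqref{eq:tradeoff} is attained at every rate below capacity. The
code and its fixed decoder in the next proposition are essentially those of
Elias~\cite{Elias54}.

\begin{proposition}
\label{prop:elias}
Fix $\e$ and $0<R<1-\e$. For all large $n$ there is a code of length $n$ and rate
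at least $R$ that has a sound monotone decoder of size $O(n\log\log n)$ with
$\FER\le1/n$. For every $1\le H\le n$, it also has an $H$-adaptive decoder of
size $O(n\log\log(4n/H))$ with $\FER\le1/2$.
\end{proposition}

\begin{IEEEproof}
Choose an integer $b$ and a rate $R_0<1-\e$ with $R_0(1-1/b)>R$. Fix an inner code
of rate at least $R_0$ whose message is left undetermined by the channel with
probability $p_0\le1/(8b)$. A disjunction over the received words that determine
the message gives a sound monotone decoder of constant size. We call an inner
message a symbol.

Encode the symbols by a product of single parity-check codes of lengths $2^jb$,
$1\le j\le J^*$, where $J^*=\lceil\log(5+2\log n)\rceil$. This product has rate at
least $1-1/b$ and length $2^{O((\log\log n)^2)}=o(n)$. Fill the block with
independent copies and pad it with zeros. Stage $j$ of decoding applies all
checks in direction $j$ and takes $O(n)$ gates.

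Before stage $j$, the symbols of one such check depend on disjoint channel
outputs. The symbol erasure probabilities therefore satisfy
$p_j\le2^jb\,p_{j-1}^2$, which can be written as
$2^{j+2}b\,p_j\le(2^{j+1}b\,p_{j-1})^2$. Hence $p_j\le2^{-2^j}$, and the first
claim follows from a union bound.

For the second claim, let $J=\lceil\log(5+2\log(n/H))\rceil$, and let $Z$ be the
set of symbols still erased after stage $J$. The set $Z$ determines which check
would later recover each of its symbols. Select the circuit that runs the first
$J$ stages and then performs only these recoveries. They take
$O(n\sum_j2^jp_{j-1})=O(n)$ gates on average. By Markov's inequality, each of the
following has probability at most $1/8$: their cost exceeds eight times its
mean, or $|Z|>H^2/(4n)$. Discard the circuits for such sets $Z$. By
\eqref{eq:binom} at most $2^H$ circuits remain, and $\FER\le1/4+1/n$.
\end{IEEEproof}

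\subsection{Discussion}

Theorem~\ref{th:fer} covers the natural remedies for the race studied
in~\cite{SGB22}. Take any chain of bounded degree and positive rate, and a
window of fixed size. Let the decoder divide a total of $I=O(L)$ iterations
among the $L$ window placements in any data-dependent manner, for instance by
stopping early or by waiting for a slow wave. There are at most $2^{I+L}$
schedules, so $G=O(k)$ and $H=O(k/N)$. By \eqref{eq:fer}, the FER tends to one as
$N\to\infty$, for every $\e>0$. More generally, \eqref{eq:dH} shows that a
constant cost per bit requires a number of control bits proportional to $k$.

\section{Finite-Length Bounds:\\ Decoders With Negations}
\label{sec:negations}

We now drop soundness and allow $t$ NOT gates. For perspective,
$\lceil\log(2n+1)\rceil$ NOT gates suffice to compute any function of the $2n$
inputs if the size is unrestricted~\cite{Markov58}.

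We use Markov's observation on chains of inputs~\cite{Markov58}. Let
$\nu(x)\in\{0,1\}^t$ list the outputs of the NOT gates in topological order. If
$x'\le x$ and $\nu(x')\ne\nu(x)$, consider the first NOT gate at which they differ.
Its argument is a monotone function of the inputs and of the earlier NOT gates,
so its output rises from $0$ to $1$. Thus $\nu$ increases lexicographically, and
it changes at most $2^t-1$ times as erasures are added. Let $\D_\nu$ be the
monotone circuit obtained by replacing the NOT gates with the constants $\nu$.
On input $x$, the decoder agrees with $\D_{\nu(x)}$.

\subsection{Worst-Case Erasures}

\begin{theorem}
\label{th:worst}
Suppose that a decoder of size $G$ with $t$ NOT gates succeeds for every message
and every pattern of fewer than $\delta$ erasures, where $\delta\ge2^{t+2}$. Then
\begin{equation}
  G\ge\frac{k-t}{600}\left\lfloor\frac{\log\delta-t}{2}\right\rfloor.
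  \label{eq:worst}
\end{equation}
\end{theorem}

\begin{IEEEproof}
In this proof, let $\Lambda=\lfloor(\log\delta-t)/2\rfloor$ and $d=4^\Lambda$, so
that $2^td\le\delta$. Start from an unerased codeword. As long as fewer than $d$
additional erasures can change $\nu$, add them. The process stops after at most
$2^t-1$ steps, at an input $x$.

Any further set of fewer than $d$ erasures leaves $\nu$ unchanged and keeps the
total below $\delta$. Hence $x$ is $d$-stable for $\D_{\nu(x)}$, and its output
identifies the message. Applying Theorem~\ref{th:count} to the $2^t$ circuits
$\D_\nu$ gives $2^k\le2^{t+600G/\Lambda}$.
\end{IEEEproof}

For monotone decoders the bound is $\Omega(k\log\delta)$. If $k$ and $\delta$ are
proportional to $n$, it is $\Omega(n\log n)$ for all $t\le(1-\gamma)\log n$.

Expander codes~\cite{SS96} attain these orders. For every $R<1$ there are
$\alpha>0$ and bounded-degree Tanner graphs of rate at least $R$ and VN degree
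$\dv$ in which every set $S$ of at most $\alpha n$ VNs has at least $3\dv|S|/4$
neighbors. At least $\dv|S|/2$ CNs then meet $S$ exactly once, so each BP
iteration recovers at least half of the remaining erasures. For
$\delta\le\alpha n$, this gives a monotone decoder of size $O(n\log\delta)$.

\subsection{Random Erasures}

\begin{theorem}
\label{th:random}
Let $k\ge8$ and $t\le k/4$. Suppose that a decoder of size $G$ with $t$ NOT gates
has FER at most $1/8$ for every erasure probability in $[0,\e]$. Then $d$ from
\eqref{eq:d} satisfies
\begin{equation}
  d\ge\frac{\log(Rk/256)}{t+3+\log(1/\e)}\,.
  \label{eq:random}
\end{equation}
In particular, $G=\Omega(k\log\log k)$ if $R$, $\e$, and $\gamma>0$ are fixed and
$t\le(\log k)^{1-\gamma}$.
\end{theorem}

\begin{IEEEproof}
Put $\sigma=\e2^{-t-2}$. Give each position an independent uniform label in
$[0,1]$. For $0\le j\le2^{t+2}$, let $x_j$ be the input obtained by erasing the
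positions with label below $j\sigma$. Since $\nu$ changes fewer than $2^t$ times,
there is a $j<2^{t+2}$ with $\Pr\{\nu(x_j)\ne\nu(x_{j+1})\}\le1/4$. With
probability at least $1/2$, the circuit $\D_{\nu(x_j)}$ is therefore correct on
both $x_j$ and $x_{j+1}$.

A fraction of at most $2^{t-k/2}\le1/4$ of the messages is exceptional, in the
sense of Lemma~\ref{lem:disjoint}, for some $\D_\nu$. Condition on any other
message and on a correctly decoded $x_j$. Then $x_j$ has more than $Rk/(128d)$
disjoint blocking sets for $\D_{\nu(x_j)}$. Each of its unerased positions is
erased in $x_{j+1}$ independently with probability at least $\sigma$. Hence
\begin{equation*}
  \frac12\le\frac14+\exp\left(-\frac{Rk}{128d}\,\sigma^d\right).
\end{equation*}
Together with $d\le2^d$, this yields $(2/\sigma)^d\ge Rk/256$.
\end{IEEEproof}

\section{Finite-Length Scaling:\\ The Smallest Usable Window}
\label{sec:window}

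For the ensemble and decoder of Section~\ref{sec:prelim}, the coefficient of
$\log\log N$ can be found exactly. Here $\FER$ is the probability, over the
ensemble and the channel, that some transmitted VN remains unknown. Let $\mu>1$
be the unique solution of
\begin{equation}
  \sum_{j=1}^{\dv-1}\mu^{-j\Is-1}=1\,.
  \label{eq:mu}
\end{equation}

\begin{theorem}
\label{th:window}
Fix $3\le\dv<\dc$, $\Is\ge1$, and $\e\in(0,1)$. There is a constant $C$ such that
the following hold as $N\to\infty$, where $W$, $\Iin$, and $L$ may depend on $N$.
\begin{enumerate}
\item[(a)] If $W\Is\le\log_\mu\ln N-C$ and $L\ge2W+\dv$, then $\FER\to1$.
\item[(b)] If $W\Is\ge\log_\mu\ln N+C$, $\Is\VBP>1$, $\Iin\ge CW\Is$, and
$L\le\sqrt N$, then $\FER\to0$.
\end{enumerate}
\end{theorem}

The condition $\Is\VBP>1$ says that the wave is faster than the window under
density evolution. Fibonacci-type recursions related to \eqref{eq:mu} occur in
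V\"ocking's witness trees~\cite{Voc03} and in peeling with
subtables~\cite{JMT14}. The passage from doubly exponential decay to a vanishing
FER follows the approach of~\cite{LTZC05}. Below, $K=W\Is$, and all constants
depend only on $(\dv,\dc,\Is,\e)$.

\subsection{Erased Trees That Outlast the Window}

To prove (a), we define a \emph{witness}. It is a tree in the Tanner graph whose
VNs are all erased and carry labels. The root lies at position $W$, has label
$K$, and has all its CNs as children. A CN reached over an edge of type $j$ from
a VN with label $a$ has one child VN. This child is attached by its edge of type
$0$ and has label $a-j\Is-1$. A nonroot VN with a positive label has its CNs of
types $1,\dots,w$ as children. The other VNs are leaves. All VNs of a witness
lie at positions between $W$ and $2W+w-1$, so they are transmitted.

Give a VN that lies $g$ VN generations below the root the deadline $\ell_W-g$.
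By \eqref{eq:age}, its label is its age at that deadline. We claim that no VN of
a witness is recovered by its deadline. Otherwise, take one that is recovered
by its deadline at the earliest iteration. It is not a leaf, since a leaf has
not yet entered the window. The CN that recovers it thus contains its parent VN
or a child VN. That VN was recovered at least one iteration earlier, and hence
by its own deadline, a contradiction. A witness therefore causes a frame error.

Let $s(a)$ be the number of VNs in the subtree of a nonroot VN with label $a$.
Then $s(a)=1$ for $-w\Is\le a\le0$, and
\begin{equation*}
  s(a)=1+\sum_{j=1}^{w}s(a-j\Is-1)\,,\qquad a\ge1\,.
\end{equation*}
The sequence $s(a)+1/(w-1)$ obeys the homogeneous recursion, so \eqref{eq:mu}
gives $s(a)\le2\mu^{a+w\Is}$. A witness thus has $S=O(\mu^K)$ VNs. If $C$ is large
enough, the hypothesis of (a) ensures that $(\e/(2\dv))^S\ge N^{-1/4}$.

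Now make $\lfloor\sqrt N\rfloor$ attempts to grow a witness, each from a root not
seen before, exposing the graph and the erasures only as needed. To extend the
tree over an edge, expose its CN and then the edge in one other socket of that
CN. Continue only if the CN is new and this second edge is the type-$0$ edge of
a new, erased VN. Only $O(\sqrt N\log N)$ edges are ever exposed. For large $N$,
each extension therefore succeeds with conditional probability at least
$\e/(2\dv)$, and each attempt with conditional probability at least $N^{-1/4}$.
Hence $1-\FER\le\exp(-\lfloor\sqrt N\rfloor N^{-1/4})$, which proves (a).

\subsection{Advance of the Wave}

We turn to (b). Write $z_c=-\ln(\dc q_c)$, and call position $c$ \emph{good} if
$z_c\ge1$, that is, if $q_c\le\eta=1/(\mathrm{e}\dc)$. From \eqref{eq:de} we have
$\F(q)_c\le\dc\max_j\prod_{j'\ne j}q_{c-j+j'}$. Since $w\ge2$, the value $z'_c$
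after an update satisfies
\begin{equation}
  z'_c\ge\min_{0\le j\le w}\sum_{j'\ne j}z_{c-j+j'}\,.
  \label{eq:z}
\end{equation}

\begin{lemma}
\label{lem:advance}
If $\Is\VBP>1$, there are positive integers $T$ and $X$ with $X\Is>T$ and the
following property. If all positions $c<b$ are good in $q$, then all positions
$c<b+X$ are good in $\Fb^T(q)$.
\end{lemma}

\begin{IEEEproof}
Fix $v$ with $1/\Is<v<\VBP$. For all large $T_1$, \eqref{eq:speed} gives
$\Fb^{T_1}(q^{\mathsf{step}})_c\le\eta/2$ for $c\le vT_1$. Choose $r=O(\log T_1)$
with $\exp(-2^r)(\dv\dc)^{T_1}\le\eta/2$.

By \eqref{eq:z}, $\Fb^r(q)_c\le\exp(-2^r)$ for $c<b-rw$. The profile $\Fb^r(q)$
thus exceeds a step located at $b-rw$ by at most $\exp(-2^r)$. By monotonicity
and the Lipschitz bound, all positions $c\le b-rw+vT_1$ are good after $T_1$
further iterations. Take $T=r+T_1$ and $X=\lfloor vT_1\rfloor-rw$. Then $X\Is>T$
for large $T_1$.
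\end{IEEEproof}

\subsection{An Auxiliary Decoder}

Enlarging the window only adds updates. We may therefore assume that $W$ is the
least integer with $W\Is\ge\log_\mu\ln N+C$, so that $K=O(\log\log N)$. We take
$C\ge T+1$.

Fix $i\in\{0,\dots,L-1\}$ and put $i_0=i-(T+1)W$. The assumption on $\Iin$ gives
$\ell_{i_0}\ge0$. The \emph{auxiliary decoder} runs BP with extrinsic messages for
$\tau^*=(T+1)K$ steps, where step $\tau$ corresponds to iteration
$\ell_{i_0}+\tau$. It knows all VNs at positions up to $i_0$. Every other VN
starts from its channel value, and dummy VNs among them are given independent
erasures of probability $\e$. In each step, the CNs at all positions of positive
age send messages. The remaining CNs send erasures.

Suppose that the window decoder knows each position $i'<i$ completely after
iteration $\ell_{i'}$. Then any VN that receives a nonerasure in step
$\tau\le\tau^*$ is known to the window decoder after iteration $\ell_{i_0}+\tau$.
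This follows by induction on $\tau$, because every neighbor of a CN of positive
age is a dummy VN, lies in the window, or has left the window and is known.
Since $\ell_{i_0}+\tau^*=\ell_i$, the first position at which the window decoder
fails is also a position at which its auxiliary decoder fails.

Density evolution for the auxiliary decoder starts from a step at $i_0+1$ and
applies $\Fb$ at the positions of positive age. Let $\alpha(\tau)$ be the age of
the leftmost position that is not good after step $\tau$. Then $\alpha(0)<K$ and
$\alpha(\tau+1)\le\alpha(\tau)+1$. The conclusion of Lemma~\ref{lem:advance} uses
only updates at positions below $b+X+Tw$. With $a_0=(X+Tw)\Is$, it gives
\begin{equation*}
  \alpha(\tau)\ge a_0\ \Longrightarrow\ \alpha(\tau+T)\le\alpha(\tau)-1\,.
\end{equation*}
By induction, $\alpha(mT)\le\max\{K-m,\,a_0+T\}$. From step $\tau_1=TK$ onward,
every position of age at least $a_1=a_0+2T$ is therefore good.

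\subsection{Decay Behind the Wave}

Put $a_2=a_1+w\Is+1$. We claim that a position $c$ of age $a\ge a_1$ at step
$\tau\ge\tau_1$ satisfies
\begin{equation}
  z_c^{(\tau)}\ge\mu^{m-a_2},\qquad m=\min\{a,\,\tau-\tau_1\}\,.
  \label{eq:tail}
\end{equation}
For $m\le a_2$ this holds because $c$ is good. For $m>a_2$ we use induction on
$\tau$. Each sum in \eqref{eq:z} runs over $w$ distinct offsets from $c$, none
larger than $w$. The $j$th smallest offset is thus at most $j$. At step $\tau-1$,
the corresponding position has age at least $a-j\Is-1\ge a_1$, and its value of
$m$ is at least $m-j\Is-1$. Hence, by \eqref{eq:mu},
\begin{equation*}
  z_c^{(\tau)}\ge\sum_{j=1}^{w}\mu^{m-j\Is-1-a_2}=\mu^{m-a_2}\,.
\end{equation*}

At step $\tau^*=\tau_1+K$, position $i+j$ has age $K-j\Is$. For large $C$ and $N$,
\eqref{eq:tail} therefore gives
\begin{equation}
  q_{i+j}^{(\tau^*)}\le\exp\bigl(-\mu^{K-w\Is-a_2}\bigr)\le N^{-3}
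  \label{eq:small}
\end{equation}
for all $0\le j\le w$.

\subsection{From Density Evolution to Finite Length}

Fix a VN at position $i$. Its neighborhood of radius $2\tau^*$ has at most
$\Delta=(\log N)^{O(1)}$ edges. In a breadth-first exposure, each edge closes a
cycle with conditional probability $O(\Delta/N)$. The probability that two or
more edges do so is $O(\Delta^4/N^2)$.

Otherwise the neighborhood has at most one cycle. Since $\dv\ge3$, at least one
edge of the VN then leads into a tree, and the computation graph of the message
arriving on that edge has no repeated nodes.

Consider any one edge of the VN. In density evolution, each further socket in
its computation tree has an independent uniform type. In the ensemble, a given
type has conditional probability at most $N/(\dv N-\Delta)$. Each typed tree
without repeated nodes is thus at most $(1+O(\Delta/N))^\Delta\le2$ times as
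likely as under density evolution. By \eqref{eq:small}, the probability that
the computation graph has no repeated nodes and delivers an erasure is at most
$2N^{-3}$.

A VN that the auxiliary decoder fails to recover receives erasures on all its
edges. A union bound over the positions $i$ and their VNs now gives
\begin{equation*}
  \FER\le LN\bigl(O(\Delta^4/N^2)+2\dv N^{-3}\bigr)\to0\,.
\end{equation*}
This proves (b) and completes the proof of
Theorem~\ref{th:window}.\hfill\IEEEQED

\section{Conclusion and Discussion}

At a fixed positive rate on the BEC, no code has a sound monotone decoder that
keeps the FER away from one at a constant cost per bit. The optimal cost is of
order $\log\log k$ per bit, and $H\ge1$ control bits reduce it to order
$\log\log(k/H)$ when $k/H$ is large. Better codes, schedules, and monotone update
rules can change only the constant factor.

For the window decoder of~\cite{SGB22}, a wave that wins the race does not by
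itself guarantee a clean frame. The window must also be long enough for the
last erasures behind the wave to disappear. Equation~\eqref{eq:mu} implies
$\mu^{\Is}<2$, so in a chain with $L\ge2W+\dv$ this takes at least
$\log\ln N-O(1)$ positions, each of which costs $\Is$ iterations. For $\dv=5$ and
$\Is=10$, we have $\mu^{\Is}\approx1.86$. With $W=20$ this gives
$\mu^{W\Is}\approx2.5\cdot10^5$, far above $\ln N$ at the lengths simulated
in~\cite{SGB22}. Our results thus do not conflict with the accuracy reported
there. They show that a law valid for all $N$ must include a term that grows
with $N$.

We have not optimized the constant in Theorem~\ref{th:count}, and the resulting
bounds are not numerically useful at practical lengths. They also say nothing
about circuits with arbitrarily many negations or about channels that flip
bits, since the proofs rely on noise that only switches inputs off.

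\end{document}
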